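# On the Tracy–Widom law in torus link homology and on random super trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paths on super trees, area-weighted Dyck paths and torus knot polynomials share the Kardar–Parisi–Zhang exponent 1/3. We show that the whole Tracy–Widom law can be recovered, for every $\beta>0$, when the homological grading is kept and knots are replaced by links. Put $q=e^{-\varepsilon}$, $t=e^{2\varepsilon/\beta}$ and let $\varepsilon\to0$. Consider the character of the symmetric group on the lowest row of the $y$-ified homology of the link $T(n,n)$, as a rational function of $q,t$. On permutations with a fixed number of cycles, of lengths of order $\varepsilon^{-2/3}$, it converges after an explicit normalization to the multi-point Laplace transform of the Airy$_\beta$ process. These limits determine the process. We also treat the triply graded Poincaré series of $T(dm,dn)$, with $d$ and the third variable $a\ge0$ fixed and with coprime $m,n\to\infty$ at arbitrary relative rates. In the corresponding scaling it converges to the $d$-th moment of the trace of the stochastic Airy semigroup.

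## I. Introduction

A super tree is a rooted tree whose branching changes linearly with the generation. Gorsky, Nechaev and Valov [1] related path counting on such trees to area-weighted Dyck paths, and through them to polynomials of the torus knots $T(n,n+1)$. They also identified the transfer matrix of the tree with an averaged Dumitriu–Edelman matrix [2]. The Airy function and the Kardar–Parisi–Zhang (KPZ) exponent appear in all these models; see also [3,4]. The authors of [1] point out that they obtain the exponent but not the Tracy–Widom distribution. We ask how far their construction can be pushed.

On a fixed tree the partition function of $k$ paths is the product of $k$ one-path functions. The same holds for Dyck paths weighted by area and by corners. All connected correlations therefore vanish, whereas the edge of a random matrix spectrum fluctuates. However, knot homology has a second grading, $t$, and this grading couples the components of a link. We prove that near $q=t=1$ the coupling is the one produced by averaging over a random super tree, with

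$$\beta=-2\,\frac{\ln q}{\ln t}.$$

This gives two limit theorems, stated in Section II. Theorem 1 obtains all correlations of the soft edge, and hence the Tracy–Widom law, from characters attached to the links $T(n,n)$. Theorem 2 shows that the limit is universal among torus links with a fixed number of components, as both winding numbers grow. Neither their ratio nor a fixed nonnegative value of the third variable changes $\beta$.

The closest earlier work is that of Gorin and Shkolnikov [5], who derived a Feynman–Kac formula for the stochastic Airy operator of [6] by counting paths for tridiagonal matrices. We use their formula in Section IV and a version of their method in Section V. Multi-point Laplace transforms of the edge were computed for $\beta=2$ in [7], and for general $\beta$ from particle systems and random partitions in [8,9]. On the side of knots, the limit law of the area is classical [10], and Cavey [11] found the limit of the higher $q,t$-Catalan numbers with one winding number fixed. Refined Chern–Simons theory [12] treats the second grading as a $\beta$-deformation of a matrix model, which makes a relation of the above form natural. We know of no earlier derivation of the edge correlations for general $\beta$ from link homology.

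Section III contains a limit theorem for closed lattice paths, which Section IV applies to links. In Section V we count paths on a random super tree. In Section VI we convert this count into the limit of the characters and extract the Tracy–Widom law.

## II. The edge of the β-ensemble and torus links

### A. The soft edge

Fix $\beta>0$. Let $\Lambda_1<\Lambda_2<\dots$ be the eigenvalues of

$$-\frac{d^2}{dx^2}+x+\frac{2}{\sqrt\beta}\,\mathcal B'(x)$$

on $x>0$ with the Dirichlet condition, where $\mathcal B$ is a Brownian motion [6]. They tend to infinity almost surely. The points $-\Lambda_j$ form the Airy$_\beta$ process, and $F_\beta(x)=\mathbb P(-\Lambda_1\le x)$ is the Tracy–Widom distribution. Throughout the paper

$$Z(\tau)=\sum_j e^{-\tau\Lambda_j},\qquad q=e^{-\varepsilon},\qquad t=e^{2\varepsilon/\beta},\qquad \varepsilon\downarrow0. \tag{1}$$

### B. Characters of the link T(n,n)

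Let $J_n\subset\mathbb C[x_1,y_1,\dots,x_n,y_n]$ be the ideal of polynomials which vanish whenever two of the points $(x_i,y_i)$ coincide. Up to a grading shift, it is the lowest row of the $y$-ified Khovanov–Rozansky homology of $T(n,n)$, with one pair of variables for each component [13]. The symmetric group permutes these pairs. For a permutation $w$ with cycle lengths $n_1,\dots,n_k$, put

$$\chi_{n_1,\dots,n_k}(q,t)=\mathrm{Tr}_{J_n}\big(w\,q^{\deg_x}t^{\deg_y}\big).$$

This series sums to a rational function with denominator $\prod_i(1-q^{n_i})(1-t^{n_i})$; see (13). It is this function that we evaluate at the point (1).

**Theorem 1.** *Fix $k\ge1$ and $\tau_1,\dots,\tau_k>0$. If $n_i\varepsilon^{2/3}\to\tau_i$ for each $i$, then*

$$\chi_{n_1,\dots,n_k}(q,t)\,\prod_{i=1}^k\frac{2\varepsilon n_i}{\beta\,(-4)^{n_i}}\ \longrightarrow\ \mathbb E\prod_{i=1}^kZ(\tau_i). \tag{2}$$

*The Airy$_\beta$ process is the only point process having these Laplace transforms for all $k$ and all $\tau_i$. In particular, the limits (2) determine $F_\beta$, by formula (20) below.*

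### C. Poincaré series of general torus links

Let $M=dm$ and $N=dn$, with $m,n$ coprime. Call $\Delta\subset\mathbb Z_{\ge0}$ *invariant* if it has finite complement and contains $\Delta+M$ and $\Delta+N$. Its *$N$-generators* are the $g\in\Delta$ with $g-N\notin\Delta$. There is one in each class modulo $N$. Its *cogenerators* are the integers $k\notin\Delta$ with $k+M,k+N\in\Delta$. With $g$ running over the $N$-generators, define

$$\mathrm{area}=|\mathbb Z_{\ge0}\setminus\Delta|,\qquad \mathrm{codinv}=\sum_g\big|\{g,\dots,g+M-1\}\setminus\Delta\big|,$$

$$\mathrm{dinv}=\tfrac12(MN-M-N+d)-\mathrm{codinv},\qquad \lambda(k)=\#\{g:\ k+N<g\le k+N+M\}.$$

By [14] and [15, Secs. 4, 5], the Poincaré series of the triply graded homology of $T(M,N)$ is, up to a monomial,

$$\mathcal P_{M,N}(q,t,a)=\sum_{\Delta\ \mathrm{invariant}}q^{\mathrm{area}}\,t^{\mathrm{dinv}}\prod_{k\ \mathrm{cogenerator}}\big(1+a\,t^{-\lambda(k)}\big). \tag{3}$$

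We take (3) as the definition. The natural scale and normalization are

$$\sigma^2=mn\sqrt{(m+n)^2-\frac{4a\,mn}{1+a}},\qquad \Omega=\sum_{s=0}^{\min(m,n)}\frac{(m+n-s-1)!}{s!\,(m-s)!\,(n-s)!}\,a^s .$$

**Theorem 2.** *Fix $d\ge1$, $a\ge0$ and $\tau>0$. Let $m,n$ be coprime, with $\min(m,n)\to\infty$ and $\varepsilon\sigma\to\sqrt2\,\tau^{3/2}$. Then*

$$\frac{\mathcal P_{dm,dn}(q,t,a)}{(\sqrt{2\pi}\,\sigma\,\Omega)^d}\ \longrightarrow\ \mathbb E\big[Z(\tau)^d\big].$$

For $a=0$, Stirling's formula turns this into

$$\frac{M^MN^N}{(M+N)^{M+N}}\,\mathcal P_{M,N}(q,t,0)\ \longrightarrow\ \mathbb E\Big(\sum_je^{-\tau\Lambda_j}\Big)^{d}.$$

Each component of the link thus plays the role of one replica.

## III. Statistics of closed paths

### A. The sweep map

Let $m,n$ be coprime and $0\le s\le\min(m,n)$. Consider words of length $\ell=m+n-s$ made of $n-s$ letters $U$, $m-s$ letters $D$ and $s$ letters $S$. These letters are steps of sizes $m$, $-n$ and $m-n$. We call $U$ and $S$ *rising*. Denote the steps by $\xi_0,\dots,\xi_{\ell-1}$, and the heights by $X_i=\xi_0+\dots+\xi_{i-1}$. Then

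$$X_0=X_\ell=0,\qquad \sum_i\xi_i^2=\sigma_s^2:=mn(m+n-2s).$$

By coprimality no proper nonempty subword has sum zero, so $X_0,\dots,X_{\ell-1}$ are distinct. Hence exactly one of the $\ell$ rotations of a word has nonnegative heights. We call it an *excursion*. The set $\mathcal E_s$ of excursions has $(\ell-1)!/\big(s!(m-s)!(n-s)!\big)$ elements.

For an excursion define

$$Y(y)=\sum_{i<\ell}\xi_i\,\mathbf 1\{X_i<y\},\qquad k(y)=\#\{i<\ell:\ X_i<y\}.$$

Since $\xi_i=X_{i+1}-X_i$, the number $Y(y)$ is a sum of $k(y)$ distinct heights minus the sum of the $k(y)$ lowest heights. So $Y\ge0$. Listing the steps in increasing order of their starting heights therefore gives another excursion $X^*$, and

$$Y(y)=X^*_{k(y)}. \tag{4}$$

The map $X\mapsto X^*$ is the sweep map of [16]. The next lemma is a case of the theorem of Thomas and Williams [17]. It has a short proof because the heights are distinct.

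**Lemma 1.** *The sweep map is a bijection of $\mathcal E_s$.*

*Proof.* Suppose two excursions have the same image, with steps $\xi_1^*,\dots,\xi_\ell^*$. Let $y_1<\dots<y_\ell$ and $y_1'<\dots<y_\ell'$ be their heights. Shift the second path so that $y_i'\le y_i$ for all $i$, with equality on a nonempty set $I$. The numbers $y_i+\xi_i^*$ are a permutation of the $y_i$, and likewise with primes. For $j\in I$ the sets

$$\{i:\ y_i+\xi^*_i<y_j\}\subset\{i:\ y'_i+\xi^*_i<y_j\}$$

both have $j-1$ elements, so they coincide. The index $i$ with $y_i+\xi_i^*=y_j$ lies in neither, which gives $y_i'\ge y_i$. Thus $I$ is closed under passing to the previous vertex of the first path, and so contains all indices. The two paths have the same heights and the same step at each height, so they are equal. ∎

### B. The Brownian limit

Let $\mathfrak e$ be a standard Brownian excursion of duration 1, and let $L$ be its continuous occupation density. The function $Y$ is a discrete Tanaka sum. The idea of reading local times from a sorted walk is due to Assaf, Forman and Pitman [18], who used it for simple walks to recover Jeulin's identity [19].

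**Lemma 2.** *Let $X$ be uniform in $\mathcal E_s$.*

*(i) For every $\theta>0$ one has $\mathbb E\exp(\theta\max Y/\sigma_0)\le C(\theta)$, uniformly in $m,n,s$.*

*(ii) If $\max(m,n)/\sigma_s\to0$, then jointly in law*

$$\frac{\max X}{\sigma_s}\to\max\mathfrak e,\qquad \frac1n\sum_{i\ \mathrm{rising}}\delta_{X_i/\sigma_s}\to L(x)\,dx,\qquad \frac{Y(\sigma_sx)}{\sigma_s}\to\frac{L(x)}2 .$$

*The second convergence is weak convergence of measures, and the third is uniform in $x\in\mathbb R$.*

*Proof.* We obtain $X$ by rotating a uniformly random word, with heights $\tilde X$, at its minimum.

(i) By (4) and Lemma 1, $\max Y$ has the law of $\max X$, which is at most $2\max|\tilde X|$. Sampling without replacement is dominated in convex order by sampling with replacement [20, Theorem 4]. Since $|\xi_i|\le\sigma_0$ and $\sigma_s\le\sigma_0$, for every real $\theta$ and every $k$ we get

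$$\mathbb E\,e^{\theta\tilde X_k/\sigma_0}\le\Big(1+\frac{\theta^2e^{|\theta|}}{2\ell}\Big)^k\le\exp\big(\theta^2e^{|\theta|}/2\big).$$

The process $\ell\tilde X_k/(\ell-k)$ is a martingale. Doob's inequality for its exponentials bounds the maximum over $k\le\ell/2$, and time reversal covers the other half.

(ii) Randomly permuted numbers with sum $0$, sum of squares $1$ and maximum modulus tending to $0$ have partial sums converging to the Brownian bridge [21, Theorem 24.1]. Rotating the bridge at its unique minimum gives $\mathfrak e$ [22]. Hence $X_{\lfloor\ell\,\cdot\rfloor}/\sigma_s\to\mathfrak e$.

Let $\omega_i\ge0$ depend only on the $i$-th letter, with $\sum\omega_i=1$ and $\max\omega_i\to0$. In the random word, $\sum_{i<k}\omega_i$ has mean $k/\ell$ and variance at most $\max\omega_i$. By monotonicity it is uniformly close to $k/\ell$ in probability, and this property survives rotation. Therefore

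$$\sum_i\omega_i\,\delta_{X_i/\sigma_s}\to L(x)\,dx. \tag{5}$$

The hypothesis forces $n\to\infty$. So (5) holds simultaneously for $\omega_i=\mathbf 1\{i\text{ rising}\}/n$, for $\omega_i=1/\ell$ and for $\omega_i=\xi_i^2/\sigma_s^2$. The first choice gives the second assertion.

By Lemma 1, $X^*$ is also uniform. Thus the rescaled pair $(X,X^*)$ is tight, and we may pass to a subsequence on which it converges to some $(\mathfrak e,\mathfrak e^*)$. By (4) and the second choice of $\omega$, the function $Y(\sigma_sx)/\sigma_s$ converges uniformly to the continuous function $Y_\infty(x)=\mathfrak e^*\big(\int_{-\infty}^xL\big)$.

To identify it, take $f\in C_c^\infty(\mathbb R)$ and $\Psi$ with $\Psi'(x)=\int_x^\infty f$. The increments of $\Psi(X_i/\sigma_s)$ around the closed path sum to zero. Taylor's formula gives

$$\int\frac{Y(\sigma_sx)}{\sigma_s}f(x)\,dx=\sum_i\frac{\xi_i}{\sigma_s}\Psi'\Big(\frac{X_i}{\sigma_s}\Big)=\frac12\sum_i\frac{\xi_i^2}{\sigma_s^2}f\Big(\frac{X_i}{\sigma_s}\Big)+O\Big(\frac{\max(m,n)}{\sigma_s}\Big).$$

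The third choice of $\omega$ yields $\int Y_\infty f=\frac12\int Lf$. Hence $Y_\infty=L/2$ along every such subsequence. ∎

## IV. Torus links with a fixed number of components

### A. The Poincaré series as a sum over loops

For an invariant set $\Delta$ put $V=\{x\in\Delta:\ x-M-N\notin\Delta\}$. This set has one point in each class modulo $M+N$. From $x\in V$ go up to $x+M$ if $x-N\notin\Delta$, and go down to $x-N$ otherwise. Both moves stay in $V$, and both add $M$ modulo $M+N$.

Hence $V$ splits into $d$ loops, one in each class $c=0,\dots,d-1$ modulo $d$. Each loop has $n$ up steps and $m$ down steps. The up steps start at the $N$-generators, and the down steps end at the $M$-generators. Conversely, any $d$ such loops in $\mathbb Z_{\ge0}$ come from exactly one invariant set, namely $V+(M+N)\mathbb Z_{\ge0}$.

An integer $k$ is a cogenerator exactly when $k+M+N$ is a peak of a loop. Expanding the product in (3) therefore amounts to marking some of the peaks. Fuse the two steps at each marked peak into one letter $S$. The terms of (3) are then indexed by $d$ excursions $X^c\in\mathcal E_{s_c}$ and $d$ integers $h_c\ge0$. Loop $c$ has heights $d(X_i^c+h_c)+c$, and the $N$-generators are the starting heights of the rising letters. The sum of all steps starting below $y$ is

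$$\mathbf Y(y)=d\sum_cY^c\Big(\frac{y-c}d-h_c\Big).$$

The following identity is a form of the known relation between dinv and the sweep map [16,23], adapted to several loops with marked peaks.

**Lemma 3.** *With $g$ running over the $N$-generators,*

$$\mathrm{area}=\frac1N\sum_gg-\frac{N-1}2,\qquad \mathrm{dinv}-\sum_{k\ \mathrm{marked}}\lambda(k)=\frac1N\sum_g\mathbf Y(g)-\frac{N-d}2 . \tag{6}$$

*Proof.* The first identity follows from $\mathrm{area}=\sum_g\lfloor g/N\rfloor$.

For the second, put $\psi(j)=\#\{x\in\Delta:\ x+j\notin\Delta\}$. The number of $N$-generators $g$ with $g+j\notin\Delta$ is $\psi(j)-\psi(j+N)$. Hence

$$\mathrm{codinv}=\sum_{0\le j<M}\psi(j)+\sum_{0\le j<N}\psi(j)-\sum_{0\le j<M+N}\psi(j),$$

which is symmetric in $M$ and $N$. For an $M$-generator $g'$, the gaps of $\Delta$ in $[g',g'+N)$ correspond, class by class modulo $N$, to the $N$-generators $g>g'+N$. The points $g'+N$ are the starting heights of the down steps. So codinv counts the pairs formed by an $N$-generator and a down step starting below it.

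Without marks this gives

$$\sum_g\mathbf Y(g)=M\binom N2-N\,\mathrm{codinv}.$$

Marking a peak $v=k+M+N$ moves a contribution $-N$ from height $v$ to height $v-M$. This lowers $\sum_g\mathbf Y(g)$ by $N\lambda(k)$. The definition of dinv now gives (6). ∎

### B. Proof of Theorem 2

Choose the $d$ excursions independently, giving each element of $\mathcal E_s$ probability $a^s/\Omega$. By (6), $\mathcal P_{M,N}/\Omega^d$ is the sum over $h_0,\dots,h_{d-1}\ge0$ of the expected weight

$$q^{\frac1N\sum_gg-\frac{N-1}2}\;t^{\frac1N\sum_g\mathbf Y(g)-\frac{N-d}2}. \tag{7}$$

We first show that $s$ is concentrated. The formula for $|\mathcal E_s|$ gives, for every function $F$,

$$\mathbb E\big[s(m+n-s)F(s)\big]=a\,\mathbb E\big[(m-s)(n-s)F(s+1)\big].$$

Put $z=m+n-2s$. Then $4s(m+n-s)=(m+n)^2-z^2$ and $4(m-s)(n-s)=z^2-(m-n)^2$. The choices $F=1$ and $F=z^2$ give

$$\mathbb Ez^2=(m+n)^2-\frac{4a\,mn}{1+a}\ge\frac{(m+n)^2}{1+a},$$

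$$\mathrm{Var}(z^2)=\frac{16a}{1+a}\,\mathbb E\big[(m-s)(n-s)(z-1)\big]\le4(m+n)^3 .$$

Thus $\sigma_s/\sigma\to1$ in probability. Moreover $\sigma_0\le(1+a)^{1/4}\sigma$ and $\max(m,n)/\sigma\to0$. Both parts of Lemma 2 therefore hold for our random excursions with the scale $\sigma$.

Write $u=\sqrt2\,\tau^{3/2}$ and take $h_c=\lfloor\sigma x_c\rfloor$. Put $R(x)=\sum_cL_c(x-x_c)$, where the $L_c$ are independent copies of $L$. Since $\varepsilon N\to0$, Lemma 2(ii) shows that (7) converges in law to

$$\Phi=\exp\Big(-u\int xR(x)\,dx+\frac u\beta\int R(x)^2dx\Big).$$

The area is at least $\sum h_c$, and the exponent of $t$ is at most $d\sum_c\max Y^c$. By Lemma 2(i), the $L^2$ norm of (7) is at most $C\exp(-\frac u2\sum x_c)$ for small $\varepsilon$. Uniform integrability and dominated convergence give

$$\frac{\mathcal P_{M,N}}{(\sigma\Omega)^d}\longrightarrow\int_{\mathbb R_+^d}\mathbb E\,\Phi\ dx_0\cdots dx_{d-1}. \tag{8}$$

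It remains to identify this integral. The Feynman–Kac formula [5, Proposition 2.4 and Corollary 2.12] states that $Z(\tau)$ has the law of

$$\frac1{\sqrt{2\pi T}}\int_0^\infty\mathbb E_{\mathcal X}\Big[\mathbf 1\{\mathcal X\ge0\}\exp\Big(-\frac12\int_0^T\mathcal X+\frac1{\sqrt\beta}\int L^{\mathcal X}d\mathcal B\Big)\Big]dx,\qquad T=2\tau .$$

Here $\mathcal X$ is a Brownian bridge from $x$ to $x$ of duration $T$, independent of $\mathcal B$, and $L^{\mathcal X}$ is its local time.

Raise this expression to the power $d$ and average over $\mathcal B$. The stochastic integrals produce the factor $\exp\big(\frac1{2\beta}\int(\sum_cL^{\mathcal X_c})^2\big)$. Rescale the bridges to unit duration, and use their minima $x_c\ge0$ as the variables of integration. By [22], a bridge measured from its minimum has the occupation density of an excursion. Since $T^{3/2}/2=u$, we find that $\mathbb E[Z(\tau)^d]$ is $(2\pi)^{-d/2}$ times the right side of (8). ∎

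The condition $\min(m,n)\to\infty$ cannot be dropped. Take $d=1$, $a=0$, $\beta=2$ and keep $n$ fixed. Then $\mathrm{dinv}\le mn/2\le\sigma\sqrt n/2$, so the upper limit of $\mathcal P_{m,n}/(\sigma\Omega)$ is at most $u^{-1}e^{u\sqrt n/2}$. On the other hand $\sqrt{2\pi}\,\mathbb EZ(\tau)=u^{-1}e^{u^2/24}$ [7], which is larger when $u>12\sqrt n$.

## V. Dyck paths and random super trees

### A. Several Dyck paths with a common root

For a Dyck path of size $n$, let $h_1,\dots,h_n$ be the starting heights of its successive up steps. Put

$$\nu_h=\#\{i:\ h_i=h\},\qquad\mathrm{area}=\sum_ih_i,\qquad\mathrm{dinv}=\#\{i<j:\ h_i-h_j\in\{0,1\}\}.$$

The number of such paths is $\mathrm{Cat}_n\sim4^n/(\sqrt\pi\,n^{3/2})$. For independent copies $L_i$ of $L$, define

$$\rho(x)=\sum_{i=1}^k\sqrt{\frac{\tau_i}2}\;L_i\Big(\frac x{\sqrt{2\tau_i}}\Big),$$

$$G(\tau_1,\dots,\tau_k)=\prod_{i=1}^k\frac1{2\sqrt\pi\,\tau_i^{3/2}}\cdot\mathbb E\exp\int\Big(-x\rho+\frac2\beta\rho^2\Big)dx . \tag{9}$$

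Convergence of the profile $\nu_h$ is classical [24]. We need it together with dinv and with exponential bounds.

**Lemma 4.** *Concatenate $k$ independent uniform Dyck paths of sizes $n_i$, where $n_i\varepsilon^{2/3}\to\tau_i>0$. For the resulting path, jointly in law,*

$$\varepsilon\,\mathrm{area}\to\int x\rho,\qquad\varepsilon\,\mathrm{dinv}\to\int\rho^2,\qquad\varepsilon\sum_h\nu_h^2\to\int\rho^2 .$$

*The variable $\varepsilon^{1/3}\max h_i$ is tight. Every exponential moment of $\varepsilon^{1/3}\max\nu_h$, of $\varepsilon\,\mathrm{dinv}$ and of $\varepsilon\sum\nu_h^2$ stays bounded.*

*Proof.* Take first one path of size $n$. Appending a down step identifies it with an element of $\mathcal E_0$ for $m=n+1$. The $i$-th up step then starts at $g_i=nh_i+i-1$. With $Q(y)=\#\{i:\ y-n\le g_i<y\}$ we have

$$\nu_h=Q\big(n(h+1)\big),\qquad\mathrm{dinv}=\sum_iQ(g_i).$$

Let $\Delta$ be the corresponding invariant set. For integer $y$, the numbers of $n$-generators and of $(n+1)$-generators below $y$ are

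$$A(y)=|\Delta\cap[y-n,y)|,\qquad A'(y)=|\Delta\cap[y-n-1,y)|.$$

Thus $0\le A'-A\le1$. Since $Y(y)=(n+1)A(y)-nA'(y-n)$ and $Q(y)=A(y)-A(y-n)$, we get $|Y-nQ|\le n$.

Now apply Lemma 2 with $\sigma_0\sim\sqrt2\,n^{3/2}$. It shows that $\varepsilon^{1/3}\nu_{\lfloor x\varepsilon^{-1/3}\rfloor}$ converges uniformly to $\rho(x)$, with tight support and with bounded exponential moments of its maximum. It also gives $\varepsilon\,\mathrm{dinv}\to\int\rho^2$ jointly with this convergence.

Under concatenation the areas and the profiles add. The statistic dinv acquires the cross terms $\sum_{i<j}\sum_h\nu_h^i(\nu_h^j+\nu_{h-1}^j)$, which after rescaling converge to the cross terms of $\int\rho^2$. Finally, dinv and $\sum\nu_h^2$ are at most $2(\sum n_i)\max\nu_h$. This gives the remaining moment bounds. ∎

### B. Averaging over the tree

Let $w_1,w_2,\dots$ be independent Gamma variables with shape $\beta/2$ and mean $1$, independent of the $\Lambda_j$. Put

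$$W(\tau)=\sum_jw_je^{-\tau\Lambda_j}.$$

**Lemma 5.** *For all $\tau_i>0$ one has $G(\tau_1,\dots,\tau_k)=\mathbb E\prod_iW(\tau_i)<\infty$.*

The case $k=1$ is Proposition 2.14 of [5].

*Proof.* Let $K$ be even and $\varepsilon=1/K$. Consider a descending super tree of $K$ generations with independent real branchings $\kappa_0,\dots,\kappa_{K-2}$. Here $\kappa_h$ is Gamma distributed, with shape $\beta(K-1-h)/4$ and mean $K-1-h$. The symmetrized transfer matrix $\hat T$ has zero diagonal and off-diagonal entries $\sqrt{\kappa_h}$. For $n<K$ the weight of closed paths of $2n$ steps at the root is

$$\mathcal R_n=(\hat T^{2n})_{00}=\sum_{\rm Dyck\ paths}\ \prod_h\kappa_h^{\nu_h}.$$

Take $n_i=\lfloor\tau_iK^{2/3}\rfloor$. The moments of the Gamma distribution give

$$\mathbb E\prod_i\frac{\mathcal R_{n_i}}{K^{n_i}}=\sum_{k\text{-tuples of paths}}\ \prod_h\prod_{j=0}^{\nu_h-1}\Big(1+\varepsilon\Big(\frac{4j}\beta-h-1\Big)\Big),$$

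where $\nu_h$ is the total profile. For a uniform $k$-tuple, Lemma 4 shows that the logarithm of the summand is

$$-\varepsilon\,\mathrm{area}+\frac{2\varepsilon}\beta\sum_h\nu_h^2+o(1)$$

in probability. For large $K$ the summand is positive and at most $\exp(\frac{2\varepsilon}\beta\sum\nu_h^2)$, so it is uniformly integrable. Hence

$$\mathbb E\prod_i\frac K2\,\frac{\mathcal R_{n_i}}{(4K)^{n_i}}\longrightarrow G(\tau_1,\dots,\tau_k)<\infty. \tag{10}$$

We now compute the same limit from the spectrum. Up to a scalar and a diagonal unitary conjugation, $\hat T$ is the matrix of Dumitriu and Forrester [25, Theorems 1.1, 1.2 and Sec. 5]. Its eigenvalues are $\pm\eta_j$, where $\eta_1>\dots>\eta_{K/2}>0$. The variables $y_j=\eta_j^2/2$ have the Laguerre density proportional to

$$\prod_{i<j}|y_i-y_j|^\beta\prod_jy_j^{\beta/4-1}e^{-\beta y_j/2}.$$

The spectral weights of the pairs $\pm\eta_j$ at the root are independent of the eigenvalues, and have the Dirichlet law with all parameters $\beta/2$. We may write them as $w_j/\Sigma_K$, where $\Sigma_K=\sum_{j\le K/2}w_j$ is independent of $\hat T$. Thus, for $n=\lfloor\tau K^{2/3}\rfloor$,

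$$W_K(\tau):=\sum_{j\le K/2}w_j\Big(\frac{\eta_j^2}{4K}\Big)^{n}=\Sigma_K\,\frac{\mathcal R_n}{(4K)^n}.$$

Since $\mathbb E\Sigma_K^k\sim(K/2)^k$, formula (10) gives

$$\mathbb E\prod_iW_K(\tau_i)\longrightarrow G(\tau_1,\dots,\tau_k). \tag{11}$$

In particular, every moment of every $W_K(\tau)$ stays bounded.

The soft edge theorem for the Laguerre ensemble [6, Theorem 1.4] states that

$$K^{2/3}\Big(1-\frac{\eta_j^2}{4K}\Big)\longrightarrow\Lambda_j \tag{12}$$

jointly in law for finitely many $j$. So the first $l$ terms of $W_K(\tau)$ converge to those of $W(\tau)$. With $n'=\lfloor\tau K^{2/3}/2\rfloor$, the remaining terms sum to at most $(\eta_l^2/4K)^{n-n'}W_K(\tau/2)$. The second factor is tight. The first converges to $e^{-\tau\Lambda_l/2}$, which tends to zero as $l\to\infty$.

The series $W(\tau)$ is finite by Fatou's lemma and monotone convergence. Therefore $W_K\to W$ jointly in law at $\tau_1,\dots,\tau_k$. The moment bounds allow us to pass to the limit in (11). ∎

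Since $Z(\tau)=\mathbb E[W(\tau)\mid\Lambda]$, all moments of $Z(\tau)$ are finite as well.

## VI. From the characters to the Tracy–Widom law

### A. Characters as sums over Dyck paths

We use the standard symmetric functions $\mathsf p_r,\mathsf e_r,\mathsf h_r,\mathsf s_\mu$ and the Hall scalar product. The operator $\nabla$ multiplies the modified Macdonald polynomial $\tilde H_\mu$ by $\prod_{(i,j)\in\mu}q^{j-1}t^{i-1}$. It is unchanged by the exchange of $q$ and $t$. For $f$ of degree $n$, put $\varphi(f)=\langle\nabla f,\mathsf e_n\rangle$. We need two known results.

The first is due to Haiman [26]. Write $\Pi_\mu=\prod_i(1-q^{\mu_i})(1-t^{\mu_i})$, so that the polynomial ring has Frobenius series $\mathcal F=\sum_{\mu\vdash n}\mathsf p_\mu/(z_\mu\Pi_\mu)$. Then $J_n\otimes\mathrm{sgn}$ has Frobenius series $\nabla\mathcal F$. This is the localization formula for the Procesi bundle twisted by $\mathcal O(1)$ on the Hilbert scheme of the plane.

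The $\tilde H_\mu$ are orthogonal for the scalar product $\langle\mathsf p_\mu,\mathsf p_{\mu'}\rangle_*=\delta_{\mu\mu'}\,\mathrm{sgn}(\mu)z_\mu\Pi_\mu$, so $\nabla$ is self-adjoint for it. Also $\langle\mathcal F,f\rangle_*=\langle f,\mathsf e_n\rangle$. Computing $\langle\nabla\mathcal F,\mathsf p_\mu\rangle_*$ in two ways, we obtain

$$\chi_{n_1,\dots,n_k}(q,t)=\frac{\varphi(\mathsf p_{n_1}\cdots\mathsf p_{n_k})}{\prod_i(1-q^{n_i})(1-t^{n_i})}. \tag{13}$$

The second is the compositional $q,t$-Catalan theorem, conjectured in [27] and proved in [28]. Define operators on symmetric functions by

$$C_jf=(-t)^{1-j}\,[z^j]\Big(f\big|_{\mathsf p_r\mapsto\mathsf p_r-(1-t^{-r})z^{-r}}\ \sum_{i\ge0}\mathsf h_iz^i\Big).$$

For a composition $\gamma=(\gamma_1,\dots,\gamma_l)$ put $C_\gamma=C_{\gamma_1}\cdots C_{\gamma_l}$. Then

$$\varphi(C_\gamma1)=\sum q^{\mathrm{area}}\,t^{\mathrm{dinv}}. \tag{14}$$

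The sum is over the Dyck paths whose returns to zero cut them into pieces of sizes $\gamma_1,\dots,\gamma_l$.

To connect (13) with (14), put $\bar{\mathsf p}_r=(-1)^{r-1}\mathsf p_r$ and $[j]=1+t+\dots+t^{j-1}$. We use the identities

$$\bar{\mathsf p}_rC_j=C_j\bar{\mathsf p}_r+(1-t^r)C_{j+r},\qquad\bar{\mathsf p}_r=\sum_{\gamma\models r}[\gamma_1]\,C_\gamma1 . \tag{15}$$

They are not new (compare [27,29]), but we include the check. The first follows at once from the definition of $C_j$.

For the second, the substitution in $C_j$ multiplies $\sum_i\mathsf e_iv^i$ by $(1+v/tz)/(1+v/z)$. Hence, by the Pieri rule,

$$C_j\mathsf e_{r-j}=(-t)^{1-j}\Big(\mathsf h_j\mathsf e_{r-j}+(1-t^{-1})\sum_{i\ge1}(-1)^i\mathsf h_{j+i}\mathsf e_{r-j-i}\Big)=\vartheta_j-\vartheta_{j+1},$$

where $\vartheta_j=(-t)^{1-j}\mathsf s_{(j,1^{r-j})}$ and $\vartheta_{r+1}=0$. Summing over $j$ gives $\mathsf e_r=\sum_jC_j\mathsf e_{r-j}$, so by induction $\mathsf e_r=\sum_{\gamma\models r}C_\gamma1$. Summing with the weights $[j]$ gives

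$$\sum_j[j]\,C_j\mathsf e_{r-j}=\sum_j(-1)^{j-1}\mathsf s_{(j,1^{r-j})}=\bar{\mathsf p}_r,$$

which is the second identity.

### B. The scaling limit of the characters

Let $r\varepsilon^{2/3}\to\tau>0$. A *block of duration $\tau$* is a family of operators

$$B=\frac1{\varepsilon4^r}\sum_{\gamma\models r}b(\gamma)\,C_\gamma$$

with the following two properties. The coefficients $b$ are bounded uniformly in $\gamma$ and $\varepsilon$. For any fixed compositions $\gamma^-,\gamma^+$, possibly empty,

$$b\big(\gamma^-,\ r-|\gamma^-|-|\gamma^+|,\ \gamma^+\big)\longrightarrow\mathbf 1\{\gamma^-=\emptyset\}. \tag{16}$$

**Lemma 6.** *For blocks $B_1,\dots,B_k$ of durations $\tau_1,\dots,\tau_k$,*

$$\varphi(B_1\cdots B_k1)\longrightarrow\mathbb E\prod_iW(\tau_i).$$

*Proof.* By (14), the left side equals

$$\prod_i\frac{\mathrm{Cat}_{r_i}}{\varepsilon4^{r_i}}\cdot\mathbb E\Big[q^{\mathrm{area}}\,t^{\mathrm{dinv}}\prod_ib_i(\gamma^i)\Big].$$

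The expectation is over a concatenation of independent uniform Dyck paths, and $\gamma^i$ is the composition of the $i$-th path. The prefactor tends to $\prod_i(\sqrt\pi\,\tau_i^{3/2})^{-1}$.

A uniform path of size $r$ consists of a path of size $j$, one long piece without returns, and a path of size $j'$, with probability tending to $\mathrm{Cat}_j\,\mathrm{Cat}_{j'}\,4^{-j-j'-1}$. Since $\sum_j\mathrm{Cat}_j4^{-j}=2$, these limits sum to $1$, and those with $j=0$ sum to $1/2$.

Condition on the short parts of all $k$ paths. The interiors of the long pieces are then independent uniform Dyck paths of sizes $r_i-O(1)$, all raised by one unit. Deleting the other steps and lowering these paths changes area and dinv by $O(\varepsilon^{-2/3})$. So the conditional limit law of the weight $q^{\mathrm{area}}t^{\mathrm{dinv}}$ is the one given by Lemma 4.

The weights are bounded in $L^2$ by the same lemma, and the $b_i$ are bounded. We may therefore sum over the short parts. By (16) the limit is (9), and Lemma 5 finishes the proof. ∎

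*Proof of (2).* Put $\hat{\mathsf p}_n=\bar{\mathsf p}_n/(\varepsilon n4^n)$. We prove by induction on $j$ that

$$\varphi\big(\hat{\mathsf p}_{n_1}\cdots\hat{\mathsf p}_{n_j}B_1\cdots B_k1\big)\longrightarrow\mathbb E\Big[\prod_{i\le j}Z(\theta_i)\prod_{l\le k}W(\tau_l)\Big] \tag{17}$$

whenever $n_i\varepsilon^{2/3}\to\theta_i>0$, for every $k\ge0$ and all blocks. The case $j=0$ is Lemma 6.

Write $n=n_j$ and $\theta=\theta_j$, and note that $t^n\to1$. The second identity in (15) gives $\hat{\mathsf p}_n=B^01$, where $b^0(\gamma)=[\gamma_1]/n$. This is a block of duration $\theta$.

For a block $B$ of size $r$ and duration $\tau$, the first identity in (15) gives

$$\hat{\mathsf p}_nB-B\hat{\mathsf p}_n=\frac{1-t^n}{\varepsilon n}\,B'.$$

Here $B'$ has size $r+n$. Its coefficient $b'(\gamma)$ is the sum of $b$ over all compositions obtained by subtracting $n$ from one part of $\gamma$ exceeding $n$. There are at most $(r+n)/n$ such parts, so $b'$ is bounded. For the compositions in (16), eventually only the long part exceeds $n$. Thus $B'$ is a block of duration $\tau+\theta$.

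Moving $\hat{\mathsf p}_n$ to the right, we obtain

$$\hat{\mathsf p}_nB_1\cdots B_k1=B_1\cdots B_kB^01+\frac{1-t^n}{\varepsilon n}\sum_lB_1\cdots B_l'\cdots B_k1, \tag{18}$$

where $(1-t^n)/(\varepsilon n)\to-2/\beta$.

The Gamma weights satisfy the same relation. From $\mathbb Ew^{r+1}=(1+2r/\beta)\mathbb Ew^r$ we get $\mathbb E[w_iF]=\mathbb EF+\frac2\beta\mathbb E[w_i\,\partial F/\partial w_i]$ for every monomial $F$ in the weights. Apply this termwise to $F=\prod_lW(\tau_l)$, multiply by $e^{-\theta\Lambda_i}$ and sum over $i$. Writing $\mathbb E_w$ for the expectation at fixed $\Lambda$, we find

$$Z(\theta)\,\mathbb E_wF=\mathbb E_w\big[W(\theta)F\big]-\frac2\beta\sum_l\mathbb E_w\Big[W(\tau_l+\theta)\prod_{l'\ne l}W(\tau_{l'})\Big]. \tag{19}$$

All terms have finite moments by Lemma 5.

Multiply (18) by $\hat{\mathsf p}_{n_1}\cdots\hat{\mathsf p}_{n_{j-1}}$ and apply $\varphi$. The induction hypothesis and (19) give (17).

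Finally take $k=0$ in (17). Since $(1-q^{n_i})(1-t^{n_i})\sim-2\varepsilon^2n_i^2/\beta$, formula (13) turns (17) into (2). ∎

### C. Recovering the distribution

The limit (2) is the Laplace transform of the measure $\mathbb E\big(\sum_j\delta_{\Lambda_j}\big)^{\otimes k}$. It is finite on $(0,\infty)^k$, so it determines this measure. In particular it determines the numbers

$$\mathsf m_k(x)=\mathbb E\big[\mathcal N(x)^k\big],\qquad\mathcal N(x)=\#\{j:\ -\Lambda_j>x\},$$

and all joint moments of such counts.

We have $\mathcal N(x)\le e^{-\tau x}Z(\tau)$. Use Jensen's inequality, Lemma 5, the Cauchy–Schwarz inequality for the sum $\rho$, and $\int L^2\le\max L$. They give

$$\mathbb E\big[Z(\tau)^k\big]\le G(\tau,\dots,\tau)\le\Big(\frac{\mathbb E\exp\big(\sqrt2\,k\tau^{3/2}\beta^{-1}\max L\big)}{2\sqrt\pi\,\tau^{3/2}}\Big)^k .$$

The expectation is finite by Lemma 2 and Fatou's lemma. The choice $\tau=k^{-2/3}$ yields $\mathsf m_k(x)\le(Ck)^k$, with $C$ depending on $x$ and $\beta$.

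So $\mathcal N(x)$ has an exponential moment, and the joint laws of the counts are determined by their moments. This proves the uniqueness statement in Theorem 1.

The distribution function is given explicitly by

$$F_\beta(x)=\lim_{k\to\infty}\ \min_{c_0=1,\ c_1,\dots,c_k\in\mathbb R}\ \sum_{i,j=0}^kc_ic_j\,\mathsf m_{i+j}(x). \tag{20}$$

Indeed, the sum is $\mathbb E[f(\mathcal N)^2]$ for a polynomial $f$ with $f(0)=1$, so it is at least $\mathbb P(\mathcal N=0)=F_\beta(x)$. Because of the exponential moment, polynomials are dense in $L^2$ of the law of $\mathcal N$ plus $\delta_0$. Approximating the indicator of $\{0\}$ gives the opposite inequality. This completes the proof of Theorem 1. ∎

## VII. Conclusion

The correspondence of [1] between super trees, Dyck paths and torus knots extends from the KPZ exponent to the complete edge statistics. The area supplies the linear potential of the stochastic Airy operator. The homological grading supplies the average over its white noise. The mean-field model of [1] corresponds formally to $t=1$, that is, to $\beta=\infty$. The exchange $q\leftrightarrow t$ acts on $\beta=-2\ln q/\ln t$ as the familiar duality $\beta\leftrightarrow4/\beta$.

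Two questions remain open. Theorem 2 gives the moments of $Z(\tau)$ at one value of $\tau$ at a time, and we do not claim that these alone determine $F_\beta$; this is why Theorem 1 uses cycles of different lengths. It would also be interesting to know whether links whose components have slightly different slopes lead to the time-dependent Airy$_\beta$ line ensemble of [8].
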